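\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\tW}{\widetilde W}
\newcommand{\tchi}{\widetilde\chi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Regularity of the free boundary for the planar Stokes equation without surface tension, with no a priori smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study steady planar Stokes flows whose traction and normal velocity both vanish on a free boundary. The free boundary is only assumed to be the boundary of a bounded simply connected domain, and the flow is a weak solution in $H^1\times L^2$. For the Newtonian stress, and a flow that is force-free and not at rest near the free boundary, we prove that the Riemann map of the domain extends holomorphically across the whole unit circle. The free boundary is thus analytic apart from finitely many inward cusps, and it carries only finitely many stagnation points. Conversely, every domain with such a Riemann map occurs. The proof rests on a holomorphic first integral whose boundary value is the squared surface speed. For analytic body forces we obtain the same extension away from stagnation points, both for the Newtonian stress and for the gradient form of the traction used in shape optimization. For the gradient form and nontrivial force-free flows, the singular set has zero harmonic measure, and it is empty if the free boundary is Lipschitz.
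\end{abstract}

\tableofcontents

\section{Introduction}

Consider a viscous liquid in slow steady motion that adheres to a solid and is otherwise bounded by air. If surface tension is neglected, no term in the equations penalizes a rough surface, and explicit solutions do have cusps. We ask how irregular the surface can be in two dimensions.

\textit{Main problem.} Let $B\subset\mathbb R^2$ be a bounded simply connected domain with boundary $\Sigma$. Let $A$ be an open set with $\overline A\subset B$ and boundary $\Gamma$, and put $\Omega=B\setminus\overline A$. We consider
\begin{equation}\label{FSP}
\left\{\begin{aligned}
-\alpha\Delta u+\nabla p&=f,&\nabla\cdot u&=0&&\text{in }\Omega,\\
u&=g&&&&\text{on }\Gamma,\\
\sigma n&=0,&u\cdot n&=0&&\text{on }\Sigma,
\end{aligned}\right.
\qquad \sigma=\alpha\,(Du+\lambda\,Du^\top)-p\,\mathrm{Id},
\end{equation}
where $\alpha>0$ and $\lambda\in[0,1]$. The value $\lambda=1$ gives the Newtonian stress. The value $\lambda=0$ gives the gradient form $-pn+\alpha\partial_nu=0$ studied by Rabago and Notsu \cite{RN}, who present \eqref{FSP} as the Stokes analogue of the Alt--Caffarelli problem \cite{AC}. Our aim is a regularity theory for this analogue. We do not assume that $\Sigma$ is rectifiable, or a Jordan curve, or even of zero area.

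\textit{Known approaches.} Problems of the type \eqref{FSP} have been treated by shape optimization in \cite{Kas,BPST,RN}. There the smoothness of $\Sigma$ is a hypothesis: the two derivations of the shape gradient in \cite{RN} require the classes $\mathcal C^{1,1}$ and $\mathcal C^{2,1}$. The methods of \cite{AC} do not transfer, since $\Sigma$ is not obtained by minimizing an energy and there is no maximum principle. The recent theory of vectorial and higher order Bernoulli problems \cite{DHN} includes the Stokes operator, but for velocities that vanish on the free boundary. With surface tension, sufficiently smooth viscous free surfaces are analytic \cite{BF}.

Complex variable methods for planar viscous free boundaries go back to Garabedian \cite{Gar} and Richardson \cite{Ric}. For a piecewise smooth force-free surface, the boundary conditions yield a relation $\bar z\ph+\chi=0$ between the two Goursat functions. Cusps have since been studied through exact solutions and local expansions \cite{JNRR,JM,BEF}. Where $\ph$ and $\chi$ are continuous and $\ph\ne0$, the relation says that $-\chi/\ph$ is a Schwarz function, and Sakai's theorem \cite{Sak} gives analyticity up to cusps. However, $\ph$ vanishes at stagnation points, and for a weak solution it is not known to be continuous. The relation is then only a condition of the kind that defines Nevanlinna domains. Their boundaries can have any Hausdorff dimension in $[1,2]$ \cite{BBF}, and they need not be analytic even if both functions are continuous \cite{VV}. We know of no earlier regularity theorem for weak solutions of \eqref{FSP}.

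\textit{New strategy and novelty.} We pull the flow back by a conformal map and use the two boundary conditions together. For $\lambda=1$ and $f=0$, the Wronskian $\chi\ph_z-\ph\chi_z$ has the real boundary value $|u|^2$, however rough $\Sigma$ may be. It can therefore be reflected, and the stagnation points are isolated. Around each of them the conformal map continues to a meromorphic function in a punctured disc with only real critical points. We exclude an essential singularity by a covering argument and by Goluzin's inequality. This step is a local relative of the theorem of Eremenko and Gabrielov \cite{EG} and of the study of Schwarz reflections in \cite{LM}, although it uses neither.

For general $f$ and $\lambda$ we use Wente's inequality in the manner of Rivi\`ere \cite{Riv}, and then the Bers--Vekua similarity principle. This gives enough regularity for a form of Lewy's reflection by differential equations \cite{Lew}.

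\textit{Contributions to the literature.} Let $Z:\D\to B$ be a Riemann map. Call a flow \emph{nontrivial and force-free} if, near $\Sigma$, the force vanishes and $u$ is not identically zero. For weak solutions we prove the following.
\begin{itemize}
\item For $\lambda=1$ and a nontrivial force-free flow, $Z$ extends holomorphically across all of $\partial\D$, and there are finitely many cusps and stagnation points (Theorem \ref{thm:main}). This is the main result. Every such $Z$ occurs for suitable $A$ and $g$ (Proposition \ref{prop:converse}), so these free boundaries are characterized completely.
\item For every $\lambda\in[0,1]$ and every $f$ analytic near $\Sigma$, the map $Z$ extends holomorphically across each point that is not a stagnation point (Theorem \ref{thm:away}). In the presence of a force, stagnation points can be corners (subsection \ref{sub:examples}).
\item For $\lambda\in[0,1)$ and a nontrivial force-free flow, $Z$ extends across an open subset of $\partial\D$ of full measure. If $\Sigma$ is Lipschitz, it is analytic everywhere, stagnation points included (Theorem \ref{thm:grad}).
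\end{itemize}

Section \ref{sec:form} gives the weak formulation and its complex form. Section \ref{sec:away} treats the points where the fluid moves, and Section \ref{sec:stag} treats stagnation points. Section \ref{sec:ex} contains consequences and examples, and Section \ref{sec:concl} lists what remains open. Three elementary lemmas are proved in Appendix \ref{app}.

\section{The free boundary problem in complex form}\label{sec:form}

\subsection{Weak solutions and stagnation points}

Dividing $p$ and $f$ by $\alpha$, we take $\alpha=1$. Throughout, $f\in L^2(\Omega)^2$ agrees near $\Sigma$ with a field that is real analytic in a neighbourhood of $\Sigma$.

\begin{definition}
A \emph{weak solution} is a pair $(u,p)\in H^1(\Omega)^2\times L^2(\Omega)$ such that
\begin{equation}\label{weak}
\int_\Omega\sigma:Dv=\int_\Omega f\cdot v,\qquad\int_\Omega u\cdot\nabla q=0
\end{equation}
for all $v\in H^1(\Omega)^2$ and $q\in H^1(\Omega)$ that vanish near $\Gamma$. Its set of \emph{stagnation points} is the closed set
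\[
K=\Big\{\xi\in\partial\D:\ \liminf_{\D\ni\xi'\to\xi}|u(Z(\xi'))|=0\Big\}.
\]
\end{definition}

For Lipschitz $\Sigma$ this is the usual weak form of \eqref{FSP}. The condition on $\Gamma$ plays no role below. If $\Sigma$ is a Jordan curve and $u$ is continuous up to it, then $K$ corresponds to the zeros of $u$ on $\Sigma$.

\subsection{The complex formulation}

\textbf{Notations.} We identify vectors with complex numbers. To study a point of $\partial\D$, we compose $Z$ with a M\"obius map and obtain a conformal map $z:\HH\to B$ of the upper half-plane under which this point corresponds to $0$. We call $z$ a \emph{chart}. We write
\[
\zeta=x+iy,\qquad D_r=\{|\zeta|<r\},\qquad D_r^+=D_r\cap\HH,\qquad\delta(\zeta)=\operatorname{dist}(z(\zeta),\Sigma),
\]
and $D(a,r)$ for the disc with centre $a$. Functions on $\Omega$ are also regarded as functions of $\zeta$. The prime, $\nabla$, $\Delta$ and $\bar\partial$ refer to $\zeta$. The subscripts $z,\bar z$ and the symbol $\nabla_z$ refer to the physical variable. Thus $\ph_z=\ph'/z'$ for holomorphic $\ph$.

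All arguments are local. The radius $r$ is small, and \emph{we decrease it whenever necessary}. Traces are taken on $(-r,r)$. The notation $G\rightrightarrows0$ means that $G\to0$ as $y\to0$, uniformly for $|x|<r$. For instance $\delta\rightrightarrows0$, and $y\ph'\rightrightarrows0$ for each holomorphic $\ph\in H^1(D_r^+)$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lem:trace}
Let $G\in H^1(D_r^+)\cap C^1(D_r^+)$.
\begin{enumerate}
\item[(i)] If $\int_{D_r^+}dq\wedge dG=0$ for all $q\in C_c^\infty(D_r)$, then $G$ has constant trace.
\item[(ii)] If $G$ has zero trace, then $G/y\in L^2(D_r^+)$. If also $y\nabla G\rightrightarrows0$, then $G\rightrightarrows0$.
\end{enumerate}
\end{lemma}

We introduce
\[
\kappa=\frac{3-\lambda}{1+\lambda}\in[1,3],\qquad\Phi=\frac{2u_z-p}{1+\lambda},\qquad\tau=\Phi\,dz-du .
\]
The form $\tau$ is a constant multiple of the traction. Note that $\kappa=1$ exactly when $\lambda=1$.

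\begin{lemma}\label{lem:complex}
In every chart, a weak solution satisfies $u\in H^1(D_r^+)$, $\Phi z'\in L^2(D_r^+)$, and
\begin{gather}
(1+\kappa)u_z=\Phi-\overline\Phi,\qquad\Phi_{\bar z}=-\frac{f}{2(1+\lambda)},\label{stokes}\\
\int_{D_r^+}d(q\tau)=0\qquad\text{for all }q\in C_c^\infty(D_r),\label{traction}\\
y|\nabla u|+\delta|u|\rightrightarrows0,\qquad|u|\le C\log(1/y).\label{interior}
\end{gather}
There is a stream function $\psi\in H^1(D_r^+)$ with zero trace and $d\psi=\Im(\bar u\,dz)$.
\end{lemma}

A \emph{cusp} is a real point $c$ across which $z$ extends holomorphically with $z'(c)=0$.

\begin{lemma}\label{lem:cusp}
At a cusp, $z''(c)\ne0$ and $\Im\big(z'''(c)/z''(c)\big)\ge0$.
\end{lemma}

In particular the fluid fills the angle $2\pi$ at a cusp, so the cusp points into the fluid.

\subsection{Some tools from function theory}

Besides the basic theory of Hardy spaces $\mathcal H^p$ \cite{Dur}, we use the following classical facts.

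\begin{itemize}
\item[(T1)] \emph{Koebe's estimates} \cite{Pom}. We have $\frac12y|z'|\le\delta\le2y|z'|$ and $|z''/z'|\le3/y$.

\item[(T2)] \emph{Boundary correspondence} \cite{Pom,GM}. Curves of small diameter in $B$ have $Z$-preimages of uniformly small diameter. A curve in $B$ that ends at a point of $\Sigma$ has a preimage that ends at a point of $\partial\D$. Distinct endpoints on $\Sigma$ give distinct endpoints on $\partial\D$.

\item[(T3)] \emph{Reflection.} Let $G$ be holomorphic and integrable on $D_r^+$. Suppose that $G(\cdot+iy_k)$ converges in $L^1_{\rm loc}(-r,r)$ to a real function for some sequence $y_k\to0$. Then, by Weyl's lemma, $G$ extends holomorphically to $D_r$. In particular, if $S$ is bounded and holomorphic on $D_r^+$ and $S=\bar z$ a.e.\ on $(-r,r)$, then $z+S$ and $i(z-S)$ extend, and hence so does $z$.

\item[(T4)] \emph{Wente's inequality} \cite{Wen,BC}. Let $a,b\in H^1$ on a disc or, by conformal invariance, on a half-disc. Then $\Delta v=a_xb_y-a_yb_x$ has a solution $v\in H_0^1$ with $\|\nabla v\|_2\le C\|\nabla a\|_2\|\nabla b\|_2$, where $C$ is absolute.

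\item[(T5)] \emph{Propagation of smallness} (Beurling's projection theorem \cite{GM}). There is an absolute $\theta>0$ with the following property. If $G$ is holomorphic with $|G|\le1$ in a disc, and $|G|\le\eps$ on a path from the centre to the circle, then $|G|\le\eps^\theta$ on the concentric disc of half the radius.

\item[(T6)] \emph{Goluzin's inequality} \cite[Chap.~3]{Pom}. Let $z[\zeta,\zeta']$ be the divided difference of $z$, equal to $z'(\zeta)$ if $\zeta=\zeta'$. For $\zeta_j\in\HH$ and real $\gamma_j$ with $\sum\gamma_j=0$,
\[
\prod_{j,k}\big|z[\zeta_j,\zeta_k]\big|^{\gamma_j\gamma_k}\ \ge\ \prod_{j,k}\big|\zeta_j-\bar\zeta_k\big|^{\gamma_j\gamma_k}.
\]
This is the usual inequality for the exterior of the disc, transported by M\"obius maps. Their contributions cancel because $\sum\gamma_j=0$.

\item[(T7)] \emph{Lipschitz boundaries.} If $\Sigma$ is Lipschitz, then after a rotation $\sup_{D_r^+}|\arg z'|<\pi/2$. Hence $z',1/z'\in\mathcal H^p(D_r^+)$ for some $p>1$. For the domain above a graph see \cite{Ken}. In general, by reflection, $z$ differs near $0$ from the map onto such a domain by an analytic change of the variable $\zeta$.
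\end{itemize}

\section{Regularity away from stagnation points}\label{sec:away}

\begin{theorem}\label{thm:away}
Let $\lambda\in[0,1]$, let $f$ be real analytic in a neighbourhood of $\Sigma$, and let $(u,p)$ be a weak solution. Then $Z$ extends holomorphically across every point of $\partial\D\setminus K$.
\end{theorem}

We fix a chart in which $|u|\ge u_0>0$ on $D_r^+$, and first prove two lemmas.

\begin{lemma}\label{lem:rect}
We have $|z'|\le Cy^{-1/10}$, so $z$ is continuous up to $(-r,r)$. Moreover
\begin{equation}\label{lines}
\sup_{0<y<r}\int_{-r}^r|z'(x+iy)|\,dx<\infty,\qquad\lim_{y\to0}\int_{-r}^r|\psi_x(x+iy)|\,dx=0 .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1.} Put $\Psi=\bar uz'=\psi_y+i\psi_x$. Then $|z'|\le|\nabla\psi|/u_0$, and
\[
\Delta\psi\,dx\wedge dy=-\Re(d\bar u\wedge dz)
\]
is a sum of two Jacobians. Take a half-disc in $D_r^+$ with real centre and radius $\rho$, and let $e(\rho)$ be the $L^2$ norm of $\nabla\psi$ on it. Write $\psi=\psi_1+\psi_2$ there, with $\psi_1\in H^1_0$ and $\psi_2$ harmonic. We have $\|\nabla\psi_2\|_2\le e(\rho)$. The odd extension of $\psi_2$ is harmonic, so this norm is at least halved when the radius is halved. Estimating $\psi_1$ by (T4), we get
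\[
e(\rho/2)\le\Big(\tfrac12+Cu_0^{-1}\|\nabla u\|_{L^2(D_r^+)}\Big)e(\rho)\le2^{-9/10}e(\rho)
\]
if $r$ is small. Hence $e(\rho)\le C\rho^{9/10}$, uniformly for centres near $0$. The mean value inequality gives $|z'|\le Cy^{-1/10}$.

\textit{Step 2.} Since $|u|\ge u_0$, a smooth branch of $\log u$ lies in $H^1(D_r^+)$. Cut off the trace of $\arg u$ and take its Poisson extension and a harmonic conjugate. This gives a holomorphic $\ell\in H^1(D_r^+)$ such that $\Im\ell$ and $\arg u$ have the same trace. Put
\[
s=\ell+\overline{\log u},\qquad R=z'e^{-\ell},\qquad\text{so that}\quad\Psi=e^sR .
\]
The function $\Im s$ has zero trace. By \eqref{interior} and Lemma \ref{lem:trace}, $\Im s\rightrightarrows0$.

By Step 1, $\Psi\in L^3$, so $\frac i2\Delta\psi=\bar\partial\Psi=\Psi\,\bar\partial s\in L^{6/5}$. Extend $\psi$ oddly, and extend $s$ by $s(\bar\zeta)=\overline{s(\zeta)}$. Both extensions lie in $H^1(D_r)$. As $\psi$ has zero trace, the Laplacian of its odd extension is the odd extension of $\Delta\psi$. Hence $\bar\partial\Psi=\Psi\,\bar\partial s$ in $D_r$ in the sense of distributions.

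By Trudinger's inequality, $e^{-s}\in W^{1,3/2}\subset L^6$. These exponents are dual to $3$ and $6/5$, so the product rule applies and gives $\bar\partial(e^{-s}\Psi)=0$. Thus $R$ extends holomorphically to $D_r$ and is real on the real axis. It follows that
\[
|z'|\le Ce^{|\ell|},\qquad|\psi_x|=|\Im(e^sR)|\le Ce^{|s|}\big(|\Im s|+y\big).
\]
The functions $e^{|\ell|}$ and $e^{|s|}$ lie in $W^{1,1}$, so their integrals over horizontal segments are bounded. This proves \eqref{lines}.
\end{proof}

\begin{lemma}\label{lem:goursat}
Let $z_0=z(0)$. There are functions $E,F,H$ holomorphic near $(z_0,\bar z_0)\in\C^2$, holomorphic functions $\ph,\chi$ on $D_r^+$, and smooth functions $M,N$ on $D_r^+$, such that $w:=\ph+N-u\rightrightarrows0$ and
\begin{gather}
N_x=F(z,\bar z)z',\qquad M_x=H(z,\bar z)z',\qquad|\nabla N|+|\nabla M|\le Cy^{-1/5},\label{MN}\\
\kappa\bar u+\bar z\ph_z+\chi_z+M+E(z,\bar z)=\bar w.\label{goursat}
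\end{gather}
\end{lemma}

\begin{proof}
Denote the second variable in $\C^2$ by $S$. Since $f$ is analytic, there are holomorphic $F,E,\widetilde E$ with
\[
F_S(z,\bar z)=-\frac f{2(1+\lambda)},\qquad E_S(z,\bar z)=F(z,\bar z),\qquad\widetilde E_S(z,\bar z)=\overline{F(z,\bar z)} .
\]
By \eqref{stokes}, $\Phi-F(z,\bar z)=\ph_z$ for a holomorphic $\ph\in H^1(D_r^+)$. Let $N(x+iy)$ be the integral of $F(z,\bar z)\,dz$ along the segments from $0$ to $iy$ and from $iy$ to $x+iy$. Then
\[
dN=F(z,\bar z)\,dz+\beta\,dy,\qquad\beta=-2i\int_0^x\big(F_S(z,\bar z)|z'|^2\big)(t+iy)\,dt=O(y^{-1/5}).
\]
Hence $w\in H^1(D_r^+)$ and $dw=\tau+\beta\,dy$. By \eqref{traction},
\[
\int dq\wedge dw=\int d(q\tau)+\iint(q\beta)_x\,dx\,dy=0 .
\]
So $w$ has constant trace, and we make it zero by adding a constant to $\ph$. Lemma \ref{lem:trace} then gives $w\rightrightarrows0$.

The conjugate of the first equation in \eqref{stokes} shows that
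\[
(1+\kappa)\bar u-\bar\ph+\bar z\ph_z-\widetilde E(z,\bar z)+E(z,\bar z)
\]
is holomorphic. Call it $-\chi_z$, and put $M=\overline N-\widetilde E(z,\bar z)$ and $H=-\widetilde E_z$. Then \eqref{MN} holds, and substituting $\bar\ph=\bar u+\bar w-\overline N$ gives \eqref{goursat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:away}]
We construct a Schwarz function $S$ from the following holomorphic system for $(S,N_1,M_1)$:
\begin{equation}\label{ODE}
\left\{\begin{aligned}
&\kappa(\ph+N_1)\,dS+S\,d\ph+d\chi+\big(M_1+E(z,S)\big)\,dz=0,\\
&dN_1-F(z,S)\,dz=0,\qquad dM_1-H(z,S)\,dz=0 .
\end{aligned}\right.
\end{equation}

\textit{Step 1: an approximate solution.} Insert $(\bar z,N,M)$ into the three left-hand sides, and call the resulting one-forms $e_1,e_2,e_3$. By \eqref{goursat},
\[
e_1=-2i\kappa\,d\psi+\kappa w\,d\bar z+\bar w\,dz .
\]
Along the horizontal segment at height $t$ we have $e_2=e_3=0$, and $\eps(t):=\int|e_1|\to0$ as $t\to0$ by \eqref{lines}. Along vertical segments, $|e_j|\le Cy^{-1/5}|dy|$ by \eqref{interior}, \eqref{MN} and Lemma \ref{lem:rect}.

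\textit{Step 2: stability.} We may assume $|w|\le u_0/4$. For a solution of \eqref{ODE} along a path, put
\[
U=\ph+N_1,\qquad h=S-\bar z,\qquad m=|U|^{1/\kappa}|h|+|N_1-N|+|M_1-M| .
\]
There is $m_0>0$ such that, as long as $m\le m_0$, we have $|U|\ge u_0/2$ and $(z,S)$ stays in a fixed compact bidisc on which $E,F,H$ are holomorphic. Subtract the definition of $e_1$ from the first equation and use $d\ph=dU-F(z,S)\,dz$. For any continuous branch of $U^{1/\kappa}$ this gives
\[
\kappa U^{1-1/\kappa}\,d\big(U^{1/\kappa}h\big)=\kappa U\,dh+h\,dU=-e_1+O(m)|dz| .
\]
Since $\kappa\ge1$, the factor $|U|^{1/\kappa-1}$ is bounded. Together with the other two equations, we obtain
\begin{equation}\label{gron}
|dm|\le Cm\,|dz|+C\big(|e_1|+|e_2|+|e_3|\big).
\end{equation}

\textit{Step 3: passage to the limit.} Let $\Pi=(-\rho,\rho)\times(0,\rho)$ and $0<t<\rho$. Solve \eqref{ODE} near $\zeta=it$ with initial value $(\bar z,N,M)(it)$. Continue the solution horizontally to $x+it$, and then vertically to $x+iy\in\Pi$. By Lemma \ref{lem:rect}, $\int|dz|$ is uniformly bounded on these paths. Gronwall's lemma and \eqref{gron} give
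\[
m\le C\big(\eps(t)+t^{4/5}+y^{4/5}\big)
\]
as long as $m\le m_0$, with $C$ independent of $\rho$ and $t$. For $\rho$ and $t$ small the right-hand side is less than $m_0$. The solution therefore continues along all these paths. As the paths depend continuously on their endpoints, we obtain a holomorphic function $S_t$ on $\Pi$.

By Montel's theorem, $S_t$ converges along a sequence $t\to0$ to a holomorphic $S$ with $|S-\bar z|\le Cy^{4/5}$. Now (T3) finishes the proof.
\end{proof}

\section{Regularity at stagnation points}\label{sec:stag}

In this section the flow is nontrivial and force-free. Precisely, on some collar $Z(\{r_0<|\xi|<1\})\subset\Omega$ we have $f=0$ and $u\not\equiv0$. The flow may be driven by the motion of $\Gamma$, or by forces acting away from $\Sigma$.

\begin{theorem}\label{thm:main}
Let $\lambda=1$, let $B$ be any bounded simply connected domain, and let $(u,p)$ be a nontrivial force-free weak solution.
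\begin{enumerate}
\item[(i)] The function $|u\circ Z|^2$ extends continuously to $\partial\D$, where it is real analytic and not identically zero. In particular $K$ is finite.
\item[(ii)] The map $Z$ extends holomorphically to a neighbourhood of $\overline\D$. Thus $\Sigma=Z(\partial\D)$ is an analytic curve, possibly touching itself, which is regular except for finitely many inward cusps.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:grad}
Let $\lambda\in[0,1)$, let $B$ be any bounded simply connected domain, and let $(u,p)$ be a nontrivial force-free weak solution.
\begin{enumerate}
\item[(i)] The function $u\circ Z$ extends continuously to $\partial\D$, the set $K$ has length zero, and $Z$ extends holomorphically across $\partial\D\setminus K$.
\item[(ii)] If $\Sigma$ is Lipschitz, then it is a regular analytic curve and $K$ is finite.
\end{enumerate}
\end{theorem}

Both proofs start from the Goursat representation. In any chart, $\Phi=\ph_z$ for a holomorphic $\ph\in H^1(D_r^+)$. The function $w=\ph-u$ satisfies $dw=\tau$. By \eqref{traction} and Lemma \ref{lem:trace}, we can normalize $\ph$ so that $w$ has zero trace. Then, by \eqref{stokes} and \eqref{interior}, there is a holomorphic $\chi$ such that
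\begin{equation}\label{free}
(1+\kappa)\bar w=\kappa\bar\ph+\bar z\ph_z+\chi_z,\qquad w\rightrightarrows0,\qquad w/y\in L^2(D_r^+).
\end{equation}
Moreover $\ph\not\equiv0$. Otherwise $\bar w$ would be holomorphic with zero boundary values. Then $u$ would vanish in the chart, and by analyticity in the whole collar.

\subsection{A holomorphic first integral}

In this subsection and the next, $\kappa=1$. We put
\begin{equation}\label{P}
W=\bar z\ph+\chi,\qquad P=\chi\ph_z-\ph\chi_z=W\ph_z-\ph W_z=|\ph|^2+W\ph_z-2\ph\bar w .
\end{equation}
The last equality uses $W_z=2\bar w-\bar\ph$, which is \eqref{free}.

\begin{lemma}\label{lem:P}
The additive constant in $\chi$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] $P$ extends holomorphically to $D_r$. It equals $Q^2$, where $Q$ is holomorphic, real on the real axis, and nonzero in $D_r\setminus\{0\}$.
\item[(ii)] The functions $I=\ph/Q$ and $\tchi=\chi/Q$ are bounded on $D_r^+$.
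\item[(iii)] We have $|\nabla_zW|\le C$, $|W|\le C\delta$ and $|\ph|^2-P\rightrightarrows0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: $W$ vanishes on the boundary.} From $W_{\bar z}=\ph$ and $W_z=2\bar w-\bar\ph$ we get
\[
d\Re W=2\Re(\bar w\,dz),\qquad d\Im W=-2\,d\psi .
\]
Hence $|\nabla_zW|\le C(1+|u|)$ and $W\in H^1(D_r^+)$, and $\Im W$ has constant trace. Since $w/y$ and $z'$ are square integrable, $|w||z'|/y$ is integrable. So $\int|(\Re W)_x|\,dx\to0$ along a sequence of heights tending to $0$, and $\Re W$ has constant trace too. We normalize $\chi$ so that $W$ has zero trace. As $y|\nabla W|\le C\delta(1+|u|)\rightrightarrows0$, Lemma \ref{lem:trace} gives $W\rightrightarrows0$.

\textit{Step 2: a pointwise bound.} Join $z(\zeta)$ to a nearest point of $\Sigma$ by a segment. For $\zeta$ near $0$, its preimage stays in the chart by (T2). At distance $t$ from the endpoint we have $|\nabla_zu|\le C/t$, so $|u|\le|u(\zeta)|+C\log(\delta(\zeta)/t)$ there. Integrating $\nabla_zW$ along the segment, we find
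\begin{equation}\label{Wbound}
|W|\le C\delta\,(1+|u|).
\end{equation}

\textit{Step 3: reflection.} By \eqref{P}, \eqref{Wbound} and (T1),
\begin{equation}\label{Perr}
\big|P-|\ph|^2\big|\le C(1+|u|)\big(y|\ph'|+|w|\big).
\end{equation}
The right-hand side divided by $y$ is integrable, since $u$, $\ph'$ and $w/y$ lie in $L^2(D_r^+)$. Also $\ph(\cdot+iy)$ tends in $L^2$ to the trace of $\ph$. Therefore $P(\cdot+iy_k)\to|\ph|^2$ in $L^1$ for some sequence $y_k\to0$. By (T3), $P$ extends holomorphically, and $P=|\ph|^2$ a.e.\ on $(-r,r)$. As $\ph\not\equiv0$, we have $P\not\equiv0$. Since $P\ge0$ on the real axis, its order at $0$ is even. This proves (i).

\textit{Step 4: boundedness.} The function $\ph$ has finite Dirichlet integral, so it lies in $\mathcal H^2(D_r^+)$. So does $\chi$, because $|\chi|\le|W|+C|\ph|$. Almost everywhere on $(-r,r)$ we have $|\ph|=|Q|$ and $|\chi|\le C|Q|$. The function $Q$ is outer in the half-disc. Hence $\log|I|$ and $\log|\tchi|$ are dominated by the Poisson integrals of their boundary values, and these values are bounded above on the diameter. This proves (ii). In particular $\ph$ and $u$ are bounded, and (iii) follows from Step 1, \eqref{Wbound} and \eqref{Perr}.
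\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Since $\ph$ is bounded and $w\rightrightarrows0$, Lemma \ref{lem:P} gives $|u|^2-P\rightrightarrows0$ in every chart.
\end{proof}

\subsection{Removal of the isolated singularities}

Put $S=-\chi/\ph=\bar z-W/\ph$. Near a real point where $P\ne0$, we have $|I|\to1$ and $S-\bar z\to0$ as $y\to0$. So $I$ and $z$ extend holomorphically across every such point. It remains to treat a chart with $P(0)=0$.

The formulas $z(\bar\zeta)=\overline{S(\zeta)}$ and $I(\bar\zeta)=1/\overline{I(\zeta)}$ extend $z$ and $I$ meromorphically to $D_r\setminus\{0\}$. Put $\tW=W/Q=\bar zI+\tchi$. Dividing the Wronskian in \eqref{P} by $Q^2$ gives
\begin{equation}\label{wronski}
\tchi I_z-I\tchi_z=\tW I_z-I\tW_z=1,\qquad S'=z'/I^2 .
\end{equation}
This has three consequences. The zeros $a_j=x_j+iy_j$ of $I$ in $D_r^+$ are simple and are exactly the poles of $S$. The only zeros of $z'$ in the punctured disc are the cusps. Finally, $R:=z'/I$ is real on the real axis, because $S'=\overline{z'}$ there. We may assume that the $a_j$ have no accumulation point other than $0$, and that $I\ne0$ on the semicircle $|\zeta|=r$.

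\begin{lemma}\label{lem:factor}
We have $I=e^{i\vartheta}b$, where $b$ is the Blaschke product of $\HH$ with zeros $a_j$, and $\vartheta$ is holomorphic in $D_r$ and real on the real axis. Consequently
\begin{equation}\label{mu}
\mu:=-i\,\frac{I'}I=\vartheta'+\sum_j\frac{2y_j}{(\zeta-a_j)(\zeta-\bar a_j)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $I$ is bounded, $\sum y_j<\infty$ and $I/b$ is bounded. So $\log|I/b|$ is harmonic, bounded above, and zero on $(-r,r)\setminus\{0\}$. By the Herglotz representation it equals $-k\,y/|\zeta|^2-\Im\vartheta$, with $k\ge0$ and $\vartheta$ as stated. Suppose $k>0$. Then $z'=\tchi I'-I\tchi'$ and Cauchy's estimates show that $z'(iy)$ decays faster than any power of $y$. But (T1) gives $|z'(iy)|\ge y^3/C$. Hence $k=0$.
\end{proof}

We must show that there are only finitely many $a_j$. The argument depends on the sum
\[
\Lambda=\sum_j\frac{y_j}{|a_j|^2}.
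\]

\begin{lemma}\label{lem:conv}
If $\Lambda<\infty$, then there are only finitely many $a_j$.
\end{lemma}

\begin{proof}
\textit{Step 1: $\mu$ is bounded at the cusps.} Consider
\[
T=\mu\frac{R'}R-\mu'=\mu\frac{z''}{z'}-i\mu^2-\mu'=i\,(z')^2\,\frac{I_{zz}}I .
\]
Differentiating \eqref{wronski} gives $\tchi I_{zz}=I\tchi_{zz}$, so $I_{zz}$ vanishes at the zeros of $I$. The last expression shows that $T$ is holomorphic in $D_r^+$. The first shows that it is real on the real axis. So its only possible poles in the punctured disc are the cusps $c$. They are simple, and by Lemma \ref{lem:cusp} the residues are
\[
\mu(c)=\Im\frac{z'''(c)}{2z''(c)}\ge0 .
\]

Call a radius $t$ \emph{good} if $\pm t$ are not cusps and $|t-|a_j||\ge y_j/2$ for all $j$. The other radii in $(t_0,2t_0)$ form a set of measure at most $\sum_{|a_j|\le4t_0}y_j\le16\Lambda t_0^2$. So there are arbitrarily small good radii. If $t$ is good, $|\zeta|=t$ and $y>0$, then
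\[
y\le|\zeta-\bar a_j|\le5|\zeta-a_j|,\qquad|a_j|\le|\zeta-\bar a_j|+t\le\frac{2t}y|\zeta-\bar a_j| .
\]
By \eqref{mu} we get $|\mu|+y|\mu'|\le C(t/y)^2$. With (T1), this gives $|T|\le Ct^{-1}(t/|y|)^4$ on the whole circle. On the same circle $|1-t^2/\zeta^2|=2|y|/t$. Fix $r$ so that $\pm r$ are not cusps, and apply the residue theorem to $(1-t^2/\zeta^2)^4T$ on $t<|\zeta|<r$. We obtain
\[
\sum_{t<|c|<r}\mu(c)\Big(1-\frac{t^2}{c^2}\Big)^4\le C,
\]
with $C$ independent of $t$. All terms are nonnegative. Letting $t\to0$, we find $\mu(c)\le C$ at every cusp.

\textit{Step 2: an upper bound for $z'$ above a zero.} Suppose there are infinitely many $a_j$, so that $a_j\to0$. By \eqref{mu} and Step 1, $y_j\le C|c-a_j|^2$ for all $j$ and all cusps $c$. Also $y_j\le\Lambda|a_j|^2$. Hence there is $c_1>0$ such that, for large $j$, the closed disc $\overline D(x_j,\rho)$ with $\rho=c_1\sqrt{y_j}$ contains neither $0$ nor a cusp. On this disc $1/z'$ is holomorphic, with a double zero at $\bar a_j$.

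Let $\zeta_1=x_j+i\rho$. By (T1),
\[
\frac1{|z'(\zeta)|}\le C\Big(\frac\rho{|y|}\Big)^3\frac1{|z'(\zeta_1)|}
\]
in the upper half of the disc. The same holds in the lower half, since $|z'(\bar\zeta)|=|z'(\zeta)|/|I(\zeta)|^2$ and $I$ is bounded on $D_r^+$. On the circle, $|(\zeta-x_j)^2-\rho^2|=2\rho|y|$. The maximum principle for $((\zeta-x_j)^2-\rho^2)^3/z'$ therefore gives $1/|z'|\le C/|z'(\zeta_1)|$ on $D(x_j,\rho/2)$. By Schwarz's lemma at the double zero,
\begin{equation}\label{upper}
|z'(\zeta_1)|\le C(y_j/\rho)^2|z'(a_j)|\le C\delta_j,\qquad\text{where }\delta_j=\delta(a_j).
\end{equation}

\textit{Step 3: univalence.} Apply (T6) to the points $i,\zeta_1,a_j$ with weights $1,-2,1$. The right-hand side is at least $y_j/C$, so
\[
\frac{y_j}C\le\frac{|z'(i)|\,|z'(\zeta_1)|^4\,|z'(a_j)|\,|z[i,a_j]|^2}{|z[i,\zeta_1]|^4\,|z[\zeta_1,a_j]|^4}.
\]
The factors involving $i$ are bounded above and below. Koebe's one-quarter theorem on $D(a_j,y_j)$ gives $|z[\zeta_1,a_j]|\ge\delta_j/(C\rho)$. Using \eqref{upper}, we arrive at
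\[
y_j\le C\,\delta_j^4\cdot\frac{\delta_j}{y_j}\cdot\frac{\rho^4}{\delta_j^4}\le C\delta_jy_j .
\]
This contradicts $\delta_j\to0$.
\end{proof}

To exclude $\Lambda=\infty$, we study the map
\[
h=S-\bar z=-\tW/I:\ D_r^+\to\widehat\C .
\]

\begin{lemma}\label{lem:confine}
For each $\eps>0$ there is $y_\eps>0$ with the following property. If a path on which $|h|\ge\eps$ contains a point $\zeta_0\in D^+_{r/4}$ with $y_0=\Im\zeta_0<y_\eps$, then it lies in $D(\zeta_0,y_0/4)$.
\end{lemma}

\begin{proof}
\textit{Step 1.} We claim that, for small $\delta$,
\begin{equation}\label{loglip}
|\tW|\le C\delta\log(1/\delta)\qquad\text{in }D_{r/2}^+ .
\end{equation}
Take $\eta\in C_c^\infty(D_r)$ equal to $1$ on $D_{r/2}$. Regard $X=\eta\tW$ and $Y=\eta I+\tW\eta_{\bar z}$ as functions of the physical variable, extended by zero to $\C$. Both are bounded by Lemma \ref{lem:P} and (T1).

Choose smooth cut-offs $0\le\eta_k(\zeta)\le1$ that vanish near $0$, tend to $1$ elsewhere, and satisfy $\|\nabla\eta_k\|_2\to0$. By Lemma \ref{lem:P}(iii), each $\eta_kX$ is $O(\delta)$ and has bounded gradient in $B$. It is therefore Lipschitz on $\C$, and
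\[
(\eta_kX)_{\bar z}=\eta_kY+X(\eta_k)_{\bar z}.
\]
The last term tends to $0$ in $L^2(\C)$ by conformal invariance of the Dirichlet integral. So $X_{\bar z}=Y$ in $\C$. Hence $X$ agrees in $B$ with the Cauchy transform of $Y$, which has modulus of continuity $Ct\log(1/t)$.

By (T2), $X$ tends to $0$ along every curve in $B$ that ends on $\Sigma$, with at most one exceptional endpoint. The endpoints are dense in the continuum $\Sigma$. So the Cauchy transform vanishes on $\Sigma$, and \eqref{loglip} follows.

\textit{Step 2.} Write $\delta_0=\delta(\zeta_0)$ and $L=\log(1/\delta_0)$. On $D(\zeta_0,y_0/2)$, the holomorphic function $\tchi+\overline{z(\zeta_0)}\,I$ differs from $\tW$ by $O(\delta_0)$, so it is $O(\delta_0L)$. Cauchy's estimate gives $|\tW_z(\zeta_0)|\le CL$. Now \eqref{wronski} yields
\[
1\le CL\big(y_0|I'(\zeta_0)|+|I(\zeta_0)|\big)\le CL\sup_{D(\zeta_0,y_0/8)}|I| .
\]
Suppose the path leaves $D(\zeta_0,y_0/4)$. On its part inside this disc, $|I|=|\tW|/|h|\le C\delta_0L/\eps$. By (T5) we get $1\le CL(\delta_0L/\eps)^\theta$. This is false for small $y_0$, because $\delta\rightrightarrows0$.
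\end{proof}

\begin{lemma}\label{lem:div}
The case $\Lambda=\infty$ does not occur.
\end{lemma}

\begin{proof}
Suppose $\Lambda=\infty$. Then $h$ has infinitely many poles $a_j\to0$.

\textit{Step 1: $h$ is a local diffeomorphism.} By Lemma \ref{lem:factor},
\[
-\frac{\log|I(\zeta)|}y\ge\sum_j\frac{2y_j}{|\zeta-\bar a_j|^2}-C .
\]
By Fatou's lemma this tends to $\infty$ as $\zeta\to0$. So we may assume that $|I|<1$ in $D_r^+$ and $\mu>0$ on $(-r,r)\setminus\{0\}$. Since $h_z=I^{-2}$ and $h_{\bar z}=-1$, the Jacobian of $h$ is positive away from the poles. At a pole, $1/h=-I/\tW$ is a local diffeomorphism by \eqref{wronski}. In particular the zeros of $h$ are isolated.

Fix $\rho<r/4$ such that $\pm\rho$ are not cusps and $h\ne0$ on the open semicircle $\gamma=\partial D_\rho\cap\HH$. For a pole $a\in D_\rho^+$ and $|\omega|=1$, lift the ray $\{t\omega:\infty\ge t>0\}$ by $h$, starting from $a$ at $t=\infty$. By Lemma \ref{lem:confine}, for $t\ge\eps$ the lift stays away from the real axis. So it exists in $D_\rho^+$ for all $t>0$, unless it reaches $\gamma$.

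\textit{Step 2: if $a$ is close to $0$, no lift reaches $\gamma$.} Near $\pm\rho$ we have
\[
h(\zeta)=S(\zeta)-S(\bar\zeta)=y\,k(\zeta),
\]
where $k$ is smooth and $k(x)=2i\,\overline{z'(x)}\ne0$ for real $x$. Along the real axis, $\arg k$ has derivative $-\mu\ne0$. Consider the rectangles $\Pi_\pm=[\pm\rho-\eps_1,\pm\rho+\eps_1]\times[0,\eps_2]$. Choosing first $\eps_1$ and then $\eps_2$ small, we ensure that $k\neq0$ on $\Pi_\pm$, and that the values of $k/|k|$ on the vertical sides of $\Pi_\pm$ are not taken on $\gamma\cap\Pi_\pm$.

Along a lift, $h/|h|$ is constant. A lift that starts outside $\Pi_\pm$ and reaches $\gamma\cap\Pi_\pm$ must therefore meet the top side of $\Pi_\pm$. Let $\gamma'$ be the union of the two top sides and the closure of $\gamma\setminus(\Pi_+\cup\Pi_-)$. This is a compact subset of $\HH$ on which $|h|\ge\eps$ for some $\eps>0$. Any lift that reaches $\gamma$ meets $\gamma'$. As $|h|$ decreases along the lift, we get a path from $a$ to $\gamma'$ on which $|h|\ge\eps$. Lemma \ref{lem:confine} excludes this when $a$ is close to $0$.

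\textit{Step 3: contradiction.} For such a pole, all rays lift completely. Lifts by a local homeomorphism depend continuously on the path, so they define a continuous right inverse $\mathcal G:\widehat\C\setminus\{0\}\to D_\rho^+$ of $h$. Its image is open. It is also closed in $D_\rho^+\setminus h^{-1}(0)$, being the set where $\mathcal G(h(\zeta))=\zeta$. Since $D_\rho^+\setminus h^{-1}(0)$ is connected, it equals the image of $\mathcal G$. Hence $h$ has only one pole in $D_\rho^+$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Only charts with $P(0)=0$ remain. By Lemmas \ref{lem:conv} and \ref{lem:div}, $I$ has finitely many zeros. By Lemma \ref{lem:factor}, $|I|\to1$ as $\zeta\to0$. So $S=-\tchi/I$ is bounded near $0$. Then $z$ is bounded in a punctured disc, and its singularity at $0$ is removable. Thus $Z$ extends across every point of $\partial\D$. The zeros of $Z'$ on $\partial\D$ are finite in number, and simple by Lemma \ref{lem:cusp}.
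\end{proof}

\subsection{The gradient form of the traction}

For $\kappa>1$ the function $\Re W$ need not be constant on the boundary, and the first integral is lost. On the other hand, \eqref{free} becomes coercive in the conformal variable.

\begin{proof}[Proof of Theorem \ref{thm:grad}]
\textit{Step 1: proof of (i).} By \eqref{free}, $(1+\kappa)w_z=\kappa\ph_z+\overline{\ph_z}$. Hence
\[
|w_\zeta|\le|\ph'|,\qquad\Re\big(w_\zeta\,\overline{\ph'}\big)\ge\frac{\kappa-1}{\kappa+1}|\ph'|^2 .
\]
For real $\eta\in C_c^\infty(D_r)$ we have $\eta w\in H_0^1(D_r^+)$. So $\int(\eta^2w)_\zeta\,\overline{\ph'}=0$, which gives $\|\eta\ph'\|_2\le C\|w\nabla\eta\|_2$. It follows that
\[
\|\nabla(\eta w)\|_2=2\|(\eta w)_\zeta\|_2\le C\|w\nabla\eta\|_2 .
\]
Let $e(\rho)$ be the integral of $|\nabla w|^2$ over a half-disc with real centre and radius $\rho$. Poincar\'e's inequality on a half-annulus gives $e(\rho)\le C(e(2\rho)-e(\rho))$. By Widman's hole-filling iteration, $e(\rho)\le C\rho^{2\beta_0}$ for some $\beta_0>0$. Thus $|\ph'|\le Cy^{\beta_0-1}$, and $\ph$ is continuous up to the real axis. So is $u=\ph-w$. In the chart, $K$ is the set of real zeros of $\ph\not\equiv0$, which has length zero. Theorem \ref{thm:away} gives the rest of (i).

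\textit{Step 2: $\ph$ has bounded argument.} Now let $\Sigma$ be Lipschitz. By (T7), $\psi_x=\Im(\bar uz')$ converges in $L^1$ to $\Im(\bar\ph z')$ as $y\to0$. The limit is zero because $\psi$ has zero trace. Hence $V=\ph/z'\in\mathcal H^p$ has real boundary values, and it extends holomorphically by (T3). We may write $V=\zeta^kV_0$ with $V_0\ne0$ on $\overline{D_r}$. By (T7) again, $\ph=Vz'$ has no zeros in $D_r^+$, and a branch of $\arg\ph$ is bounded. We use this branch for all powers of $\ph$, and fix $\beta>0$ with $\Re\ph^\beta>0$. We also choose $r$ with $\ph(\pm r)\ne0$, so that $z$ is holomorphic near $\pm r$.

\textit{Step 3: a bounded Schwarz function.} We regularize the integrating factor $\ph^{1/\kappa}$ by
\[
G_\eps=\ph^{1+1/\kappa}(\ph^\beta+\eps)^{-1/\beta},\qquad
\dot G_\eps:=\frac{dG_\eps}{d\ph}=\frac{G_\eps}\ph\Big(\frac1\kappa+\frac\eps{\ph^\beta+\eps}\Big).
\]
Both are continuous on $\overline{D_r^+}$. Since $|\ph^\beta+\eps|\ge\max(|\ph|^\beta,\eps)$, we have, uniformly as $\eps\to0$,
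\[
G_\eps\to\ph^{1/\kappa},\qquad G_\eps-\kappa\ph\dot G_\eps\to0 .
\]
Let $\Theta_\eps$ be a primitive of $\dot G_\eps\,d\chi$, and put $Y_\eps=\bar zG_\eps+\Theta_\eps$. By \eqref{free},
\[
dY_\eps=G_\eps\,d\bar z+\dot G_\eps\big((1+\kappa)\bar w-\kappa\bar\ph\big)\,dz .
\]
So $Y_\eps$ is locally Lipschitz in $z$ up to $\Sigma$, and continuous on $\overline{D_r^+}$. Normalize it by $Y_\eps(0)=0$.

On the diameter, $w=0$ and $\bar\ph\,dz=\ph\,d\bar z$. There $dY_\eps=(G_\eps-\kappa\ph\dot G_\eps)\,d\bar z$, so $Y_\eps\to0$ uniformly. On the closed semicircle $\ph\ne0$, so $dY_\eps$ converges uniformly there. By the maximum principle, $\Theta_\eps$ converges uniformly on $\overline{D_r^+}$. The limit $\Theta$ is holomorphic inside and equals $-\bar z\ph^{1/\kappa}$ on the diameter.

The functions $-\Theta\,(\ph^\beta+\eps)^{-1/(\kappa\beta)}$ are bounded on $\partial D_r^+$, and hence in $D_r^+$, uniformly in $\eps$. So $S=-\Theta\ph^{-1/\kappa}$ is bounded, and $S=\bar z$ a.e.\ on the diameter. By (T3), $z$ extends holomorphically across $0$. A Lipschitz curve has no cusp, so $z'(0)\ne0$. Finally $\ph=Vz'$ is holomorphic near $0$, so its zeros are isolated and $K$ is finite.
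\end{proof}

\section{Consequences and examples}\label{sec:ex}

\subsection{The converse and two consequences}

\begin{proposition}\label{prop:converse}
Let $\lambda\in[0,1]$, and suppose that $Z$ extends holomorphically across $\partial\D$. Then for suitable $A$ and $g$, problem \eqref{FSP} with $f=0$ has a nontrivial weak solution.
\end{proposition}

\begin{proof}
Let $A=Z(\{|\xi|<r_0\})$ with $r_0$ close to $1$. On $r_0<|\xi|<1$ put
\[
z=Z(\xi),\qquad\ph=i\xi Z'(\xi),\qquad S=\overline{Z(1/\bar\xi)},\qquad\ph^*=\overline{\ph(1/\bar\xi)},
\]
and define
\[
(1+\kappa)\bar w=\kappa(\bar\ph-\ph^*)+(\bar z-S)\ph_z,\qquad u=\ph-w,\qquad p=-(1+\lambda)\Re\ph_z .
\]
Then $\Phi=\ph_z$ and $\tau=dw$, and \eqref{stokes} holds with $f=0$. The function $w$ is Lipschitz in $\xi$ and vanishes on $\partial\D$. Indeed, in a chart at a cusp, $\bar z-S=O(y|\zeta|)$ with gradient $O(|\zeta|)$, while $\ph_z$ has at most a simple pole. On $\partial\D$ we have $dz=\ph\,d(\arg\xi)$, so $\Im(\bar u\,dz)=0$ there. Hence $(u,p)\in H^1\times L^2$, and Stokes' theorem on the annulus gives \eqref{weak}. We take $g=u|_\Gamma$.
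\end{proof}

Rabago and Notsu replace the two conditions on $\Sigma$, for $\lambda=0$, by $\sigma n+i(u\cdot n)n=0$ for a complexified flow. Their cost $J(\Omega)$ is half the squared $L^2$ norm of the imaginary parts of its velocity and pressure. If $J(\Omega)=0$, the real parts solve \eqref{FSP} \cite[Remark 2.1]{RN}. Theorems \ref{thm:away} and \ref{thm:grad} therefore give the following.

\begin{corollary}
Let $\Omega$ be a planar Lipschitz domain with $J(\Omega)=0$. Suppose either that $f$ is analytic near $\Sigma$ and $K=\emptyset$, or that the flow is nontrivial and force-free. Then $\Sigma$ is a regular analytic curve.
\end{corollary}

In these cases the smoothness of $\Sigma$ assumed in \cite{RN} is automatic at a shape of zero cost. Next, exact solutions are often sought through a rational conformal map, as in \cite{Ric,JM}. For a bounded drop without surface tension driven by multipoles, this ansatz loses no weak solution.

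\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, suppose that the Goursat functions $\ph,\chi$ extend meromorphically to $B$. Then $Z$ is rational.
\end{corollary}

\begin{proof}
The function $S=-\chi/\ph$ is meromorphic in $B$. The formula $Z(\xi)=\overline{S(Z(1/\bar\xi))}$ holds near an arc of $\partial\D$. By Theorem \ref{thm:main} it continues $Z$ meromorphically to the whole sphere.
\end{proof}

\subsection{Examples on the role of the hypotheses}\label{sub:examples}

\textit{Stagnation points under a force.} Let $B$ be the square $|z_1|,|z_2|<1$, where $z=z_1+iz_2$. Let $u$ have the stream function $(1-z_1^2)^3(1-z_2^2)^3$, and put $p=0$ and $f=-\Delta u$. Both $u$ and $Du$ vanish on $\Sigma$, so this solves \eqref{FSP} with a polynomial force for every $\lambda$.

Even uniform gravity allows a corner locally. In the wedge $|\arg z|<\pi/3$, take
\[
u=\bar z^2,\qquad p=4(1+\lambda)z_1,\qquad f=4(1+\lambda).
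\]
On both edges, $\Im(\bar u\,dz)$ and $\tau=-4z_1\,dz-2\bar z\,d\bar z$ vanish. This elementary solution has a crest of $120^\circ$. So $K$ cannot be omitted from Theorem \ref{thm:away}, and the force-free hypothesis cannot be dropped in Section \ref{sec:stag}.

\textit{Three dimensions.} For $\lambda=1$, a rigid rotation with $p=0$ has zero stress and is tangent to every surface of revolution about its axis. Lipschitz free boundaries in three dimensions therefore need not be any smoother, even where $u\ne0$.

\section{Conclusions and Future Work}\label{sec:concl}

For the Newtonian stress, a bounded simply connected planar domain carries a nontrivial force-free steady Stokes flow along its free boundary if and only if its Riemann map extends holomorphically across the unit circle. Cusps are therefore the only local singularities that weak solutions of this kind can have, apart from self-contact. With an analytic force, or with the gradient form of the traction, the same local structure holds away from stagnation points.

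Two regularity questions remain open. For $\lambda<1$ and nontrivial force-free flows, we have shown that $K$ is finite and removable only when $\Sigma$ is Lipschitz. Under gravity, we have not classified the singularities at stagnation points, and the $120^\circ$ crest suggests a viscous counterpart of the Stokes conjecture. The existence of solutions for prescribed data is a separate question that is not addressed here.

\appendix
\section{Lemmata proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
By Stokes' theorem, the hypothesis of (i) says that $\int Gq_x\,dx=0$ on the diameter, so the trace is constant. The first claim of (ii) is Hardy's inequality. The mean of $|G|^2$ over $D(\zeta,y/2)$ is at most a constant times the integral of $|G/y|^2$ over this disc, so it tends uniformly to $0$. If $y\nabla G\rightrightarrows0$, the oscillation of $G$ on the disc also tends to $0$.
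\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complex}]
The integrability claims follow from the change of variables and the conformal invariance of the Dirichlet integral. Incompressibility means $\Re u_z=0$, and the momentum equation reads $-4u_{z\bar z}+2p_{\bar z}=f$. Since $(1+\kappa)(1+\lambda)=4$, these two equations are \eqref{stokes}.

For a vector $n\in\C$ we have $Du\,n=u_zn+u_{\bar z}\bar n$ and $Du^\top n=-u_zn+u_{\bar z}\bar n$. Therefore
\[
\sigma(-i\,dz)=-i\big((1-\lambda)u_z-p\big)\,dz+i(1+\lambda)u_{\bar z}\,d\bar z=-i(1+\lambda)\tau .
\]
The real and imaginary parts of the left-hand side are the forms $t_j=\sigma_{j1}\,dz_2-\sigma_{j2}\,dz_1$. They satisfy
\[
d(qt_j)=\Big(\sum_k\sigma_{jk}\,\partial_kq-f_jq\Big)\,dz_1\wedge dz_2 .
\]
A function $q\in C_c^\infty(D_r)$, transported to $\Omega$ and extended by zero, is bounded, has finite Dirichlet integral and vanishes near $\Gamma$. It is thus admissible in \eqref{weak}, and \eqref{traction} follows. In the same way, the closed form $\Im(\bar u\,dz)$ has a primitive $\psi\in H^1(D_r^+)$, and $\int dq\wedge d\psi=\int_\Omega u\cdot\nabla_z q=0$. By Lemma \ref{lem:trace} we may take $\psi$ with zero trace.

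Finally, let $B'$ be the disc of radius $\delta/2$ about $z(\zeta)$. The interior estimates for the Stokes system with bounded force give
\[
\delta|\nabla_zu|+\delta|u|\le C\big(\|u\|_{H^1(B')}+\delta^2\big)\rightrightarrows0 .
\]
By (T1) this is the first part of \eqref{interior}. The second follows by integrating $|\nabla u|\le C/y$ vertically.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cusp}]
Take $c=0$. If $z-z(0)$ vanished to order three or more, then $z$ would not be injective on $D_r^+$. So
\[
z=z(0)+\tfrac12z''(0)\big(\zeta^2+\beta\zeta^3+\cdots\big),\qquad z''(0)\ne0,\qquad\beta=\frac{z'''(0)}{3z''(0)} .
\]
The local involution $\iota$ with $z\circ\iota=z$ is $\iota(\zeta)=-\zeta-\beta\zeta^2+O(\zeta^3)$. If $\Im\beta<0$, it sends small real $x\ne0$ into $\HH$. Then $z(x)\in\Sigma$ would equal $z(\iota(x))\in B$, which is impossible.
\end{proof}

\end{document}
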